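# Mixing times of Metropolized Gibbs samplers with comparisons to exact updating under an arbitrary scan

Claude

*Autonomous unpublished manuscript*

An awkward conditional distribution in a Gibbs sampler can be sampled exactly by rejection, or handled by one step of Metropolized independent sampling. We compare the two for any target, any number of components and any scan that does not depend on the state, assuming that all importance ratios are at most $c$. If a run of exact updates brings the transition density uniformly within relative error $\varepsilon<1/2$ of the target, then the same run of Metropolis steps contracts relative entropy by the factor $1-(1-2\varepsilon)/c$, however long the run is. On a finite space, the mixing time of the Metropolized sampler is therefore at most of order $c\log\log(1/\pi_{\min})$ times the uniform mixing time of the exact one. This is sharp, and it fails if the exact sampler mixes only in total variation. We also compare any two systematic scans on a finite space whose corresponding updates are reversible for the same target, with comparable transition probabilities and holding probabilities bounded below. In stationarity, the cumulant generating functions of all their additive functionals bound each other after a constant rescaling. Their uniform mixing times agree up to a factor of order $\log\log(1/\pi_{\min})$.

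*Keywords:* Comparison theorem, hypercontractivity, importance ratio, relative entropy, systematic scan

## 1. Introduction

Many Gibbs samplers contain conditional distributions that cannot be drawn from directly. One remedy is rejection sampling, which keeps the update exact. Another, proposed by Tierney (1991) and Gelman and Rubin (1993), is a single Metropolis–Hastings step with an independent proposal. Besag and Green (1993) raised the question of how the two compare, and Liu (1996) answered it for one update taken in isolation. If $c$ is the largest importance ratio, rejection spends $c$ trial draws on each exact sample, while the Metropolis chain spends one draw per step and converges at rate $1-1/c$.

The original question concerns a whole sampler. A run of $n$ Metropolis steps is only guaranteed to be exact with probability $c^{-n}$, so direct minorization is useless in high dimension. For random scans this difficulty can be avoided, because the kernel is an average of the updates. Spectral gaps are compared by Qin *et al.* (2023), conductances by Ascolani, Roberts and Zanella (2024), and entropy contraction rates by Ascolani, Lavenant and Zanella (2024).

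For systematic scans, Gao, Roberts and Wang (2026) compare two-component samplers, and Kwon *et al.* (2026) bound spectral gaps for any number of components. These are $L^2$ results. Turning a spectral gap into a mixing time costs a factor $\log(1/\pi_{\min})$, which is typically proportional to the dimension. For a single reversible kernel, comparison of logarithmic Sobolev constants reduces this factor to $\log\log(1/\pi_{\min})$ (Diaconis and Saloff-Coste, 1996). We know of no counterpart for products of kernels. The recent mixing bounds for systematic scans of Gaitonde and Mossel (2024) and Blanca and Rafid (2026) concern exact updates.

Here we supply such a counterpart. We show that the errors of successive Metropolis steps do not accumulate: their total is paid for by the entropy that the chain dissipates. As a result, Liu's rate governs an entire run of the sampler, provided that the exact run mixes uniformly. On finite spaces we then compare exponential moments and uniform mixing times for two scans with comparable updates.

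Let $\pi$ be the target distribution on a standard Borel space $\mathcal X$. A *scan* is a list $s_1,\dots,s_n$ of Borel maps, where $s_t(x)$ is the part of $x$ held fixed by the $t$th update, for example all coordinates but one. Blocks may overlap and may be visited repeatedly. Let $P_t(x,\cdot)$ be the conditional distribution of $\pi$ given $s_t=s_t(x)$. We have a trial distribution $p_t(x,\cdot)$, depending on $x$ only through $s_t(x)$, whose importance ratio $w_t=\mathrm dP_t/\mathrm dp_t$ is at most $c$. The two schemes are as follows.

*Rejection within Gibbs.* At update $t$, draw $y$ from $p_t$ and accept it with probability $w_t(y)/c$, repeating until a value is accepted. One run through the scan has kernel $G=P_1\cdots P_n$.

*Metropolis within Gibbs.* At update $t$, draw one $y$ from $p_t$ and move to it with probability $\min\{1,w_t(y)/w_t(x)\}$. Call this kernel $K_t$. One run has kernel $M=K_1\cdots K_n$.

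Accepted moves have density $\min\{1/w_t(x),1/w_t(y)\}\ge1/c$ with respect to $P_t$, as in Liu's coupling argument. Thus

$$\pi K_t=\pi,\qquad K_t\text{ leaves }s_t\text{ unchanged},\qquad K_t\ge P_t/c. \tag{1}$$

Section 2 derives convergence bounds for any kernels satisfying (1). Section 3 proves the comparison theorem for two scans on a finite space. Section 4 counts the trial draws used by rejection, Metropolis and importance sampling updates, and Section 5 discusses the limits of the results.

## 2. Entropy analysis for the Metropolized Gibbs sampler

Write $H(\nu\mid\sigma)$ for relative entropy, $H(\nu)=H(\nu\mid\pi)$, and $\|\nu-\sigma\|$ for total variation distance. Norms $\|f\|_p$ and inner products are taken with respect to $\pi$, and $\nu\otimes K$ denotes $\nu(\mathrm dx)K(x,\mathrm dy)$.

We use the chain rule, the joint convexity of $H$, and the fact that $H$ cannot increase when a kernel is applied to both arguments. We also use Pinsker's inequality $2\|\nu-\sigma\|^2\le H(\nu\mid\sigma)$ and the variational inequality

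$$\mathrm E_\nu(h)\le H(\nu\mid\sigma)+\log \mathrm E_\sigma(e^h). \tag{2}$$

Condition (1) is assumed throughout this section.

### 2.1. *A shadow chain*

The law $\nu P_t$ has the $s_t$-marginal of $\nu$ and the conditional distributions of $\pi$. Hence

$$H(\nu)=H(\nu P_t)+H(\nu\mid\nu P_t). \tag{3}$$

The $t$th update can change only the last term.

**Lemma 2.1** *If $H(\nu)<\infty$, then $H(\nu K_t\mid\nu P_t)\le(1-1/c)\,H(\nu\mid\nu P_t)$.*

*Proof* The case $c=1$ is trivial. Otherwise write $K_t=c^{-1}P_t+(1-c^{-1})R$, where $R$ is a Markov kernel preserving both $\pi$ and $s_t$. The density of $\nu P_t$ with respect to $\pi$ is a function of $s_t$, so $\nu P_tR=\nu P_t$. By convexity,

$$H(\nu K_t\mid\nu P_t)\le(1-1/c)H(\nu R\mid\nu P_tR)\le(1-1/c)H(\nu\mid\nu P_t).\qquad\square$$

The paths of the two samplers are in general mutually singular, since only one of them rejects. We therefore construct a third process, which has the marginals of the Metropolized sampler and moves like a Gibbs sampler.

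**Lemma 2.2** *If $H(\mu)<\infty$, there is a coupling $\Gamma$ of $\mu$ and $\mu M$ such that*

$$H(\mu M\mid\mu G)\le H(\Gamma\mid\mu\otimes G)\le(c-1)\{H(\mu)-H(\mu M)\}. \tag{4}$$

*Proof* Let $\nu_0=\mu$ and $\nu_t=\nu_{t-1}K_t$. Put

$$\ell_t^-=H(\nu_{t-1}\mid\nu_{t-1}P_t),\qquad \ell_t=H(\nu_t\mid\nu_tP_t).$$

The laws $\nu_{t-1}$ and $\nu_t$ have the same $s_t$-marginal, so $\nu_tP_t=\nu_{t-1}P_t$. By (3), $H(\nu_{t-1})-H(\nu_t)=\ell_t^--\ell_t$. Lemma 2.1 says that $\ell_t\le(c-1)(\ell_t^--\ell_t)$. Summing over $t$ gives

$$\sum_{t=1}^n\ell_t\le(c-1)\{H(\mu)-H(\mu M)\}.$$

Now draw $Y_0$ from $\mu$, and draw $Y_t$ from the conditional distribution of $\nu_t$ given $s_t=s_t(Y_{t-1})$. By induction $Y_t$ has law $\nu_t$. By the chain rule, the relative entropy of $(Y_0,\dots,Y_n)$ with respect to the path of the exact sampler started from $\mu$ is $\sum_t\ell_t$.

Let $\Gamma$ be the law of $(Y_0,Y_n)$. Projecting onto the two endpoints, and then onto the last one, gives (4). □

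The lemma also holds for a random scan drawn independently of the state, with $G$ and $M$ the averaged kernels. Indeed, average $\Gamma$ over the scan and apply convexity to $H(\Gamma\mid\mu\otimes G)$ and to $H(\mu M)$. The theorems of this section therefore cover such scans, redrawn for each run.

### 2.2. *Entropy and total variation bounds for convergence*

We call a $\pi$-invariant kernel $G$ *hypercontractive with index* $a\in(1/2,1]$ if

$$\langle f,Gg\rangle\le\|f\|_{1/a}\|g\|_{1/a}\qquad\text{for all }f,g\ge0.$$

We call it *$\varepsilon$-uniform* if $G(x,\mathrm dy)=u(x,y)\pi(\mathrm dy)$ with $|u-1|\le\varepsilon$. The first part of the next lemma is a standard duality (Carlen and Cordero-Erausquin, 2009).

**Lemma 2.3** *If $G$ is hypercontractive with index $a$, then every coupling $\Gamma$ of two laws $\nu,\nu'$ of finite relative entropy satisfies*

$$H(\Gamma\mid\pi\otimes G)\ge a\{H(\nu)+H(\nu')\}.$$

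*An $\varepsilon$-uniform kernel with $\varepsilon<1/2$ is hypercontractive with index $1-\varepsilon$.*

*Proof* Let $f,g$ be the densities of $\nu,\nu'$. Apply (2) to $a\log f(x)+a\log g(y)$, and note that $\langle f^a,Gg^a\rangle\le1$. This proves the first claim.

For the second, take $f,g\ge0$ with mean one, and put $\xi=\|f-1\|_1$ and $\xi'=\|g-1\|_1$. Since $u-1$ integrates to zero in each variable, $\langle f,Gg\rangle\le1+\varepsilon\xi\xi'$. With $p=1/(1-\varepsilon)$, the inequalities of Jensen and Pinsker give

$$\log\|f\|_p\ge\varepsilon\,\mathrm E_\pi(f\log f)\ge\varepsilon\xi^2/2.$$

Hence $\|f\|_p\|g\|_p\ge\exp\{\varepsilon(\xi^2+\xi'^2)/2\}\ge1+\varepsilon\xi\xi'$. □

**Theorem 2.1** *Assume (1), and suppose that the exact run $G$ is hypercontractive with index $a$. Then for every starting distribution with $H(\mu)<\infty$,*

$$2\|\mu M^k-\pi\|^2\le H(\mu M^k)\le\Big(1-\frac{2a-1}{c}\Big)^kH(\mu).$$

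*In particular, if $G$ is $\varepsilon$-uniform with $\varepsilon<1/2$, this holds with $2a-1=1-2\varepsilon$.*

*Proof* For the coupling of Lemma 2.2, Lemma 2.3 and the chain rule give

$$a\{H(\mu)+H(\mu M)\}\le H(\mu)+H(\Gamma\mid\mu\otimes G)\le cH(\mu)-(c-1)H(\mu M).$$

Thus $H(\mu M)\le\{1-(2a-1)/(c-1+a)\}H(\mu)$. Use $a\le1$ and iterate. □

When $n=1$ and nothing is held fixed, we have $\varepsilon=0$ and recover the rate $1-1/c$. The same rate holds for an exact run of any length.

Deriving an entropy inequality from uniform mixing goes back, for two exact updates, to Cesi (2001). The closest argument we know is the entropy difference lemma of Gao, Junge, LaRacuente and Li (2022). They deduce entropy contraction for a kernel from uniform mixing of its own symmetrized powers. The new point in Lemma 2.2 is that the measure moves with one product of kernels while being compared with another.

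When $\mathcal X$ is finite we take it to be the support of $\pi$, with at least two points, and write $L=\log(1/\pi_{\min})$. Let $t_{\rm mix}(M)$ be the least $k$ with $\max_x\|M^k(x,\cdot)-\pi\|\le1/4$. Let $t_{\rm unif}(M)$ be the least $k$ for which $M^k$ is $1/4$-uniform.

**Corollary 2.1** *Under (1), on a finite space,*

$$t_{\rm mix}(M)\le\lceil2c\log(8L)\rceil\;t_{\rm unif}(G).$$

*Proof* Regard $t_{\rm unif}(G)$ repetitions of the scan as one run, and apply Theorem 2.1 with $\varepsilon=1/4$ and $H(\delta_x)\le L$. □

**Example 2.1** Let $\pi$ have $d$ independent coordinates, each uniform on $d^2$ points. Fix $c>1$, and let the trial distribution spread mass $1/c$ evenly over these points and put the rest outside the support. One exact sweep is $0$-uniform. A Metropolis sweep refreshes each coordinate independently with probability $1/c$.

Put $\lambda=1-1/c$. Considering the event that some coordinate equals its starting value, and using Theorem 2.1, we get

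$$1-(1-\lambda^k)^d-1/d\ \le\ \|M^k(x,\cdot)-\pi\|\ \le\ (\lambda^kd\log d)^{1/2}.$$

Hence $t_{\rm mix}(M)\sim\log L/\log(1/\lambda)$ as $d\to\infty$. Neither the rate $1-1/c$ nor the factor $\log L$ can be improved.

**Example 2.2** We use the sequence-of-dependencies model of He *et al.* (2016). Identify $j\in\{0,\dots,d\}$ with the binary string of $j$ ones followed by $d-j$ zeros, and let $\pi(j)\propto d^{3j}$, with $d\ge2$. Updating coordinate $i$ can only exchange the states $i-1$ and $i$.

From any start, an exact sweep in the order $1,\dots,d$ ends at state $d$ with probability at least $1-d^{-2}$. Also $\pi(d)\ge1-d^{-3}$. Thus $t_{\rm mix}(G)=1$.

Now use fair coins as trial values, so that $c=2$. Advancing by $i$ in one sweep requires $i$ specified coins to show a one, so the expected advance is at most one. Started at $0$, the chain is at $d$ after $k$ sweeps with probability at most $k/d$. Hence $t_{\rm mix}(M)>d/2$, while $\log L\sim\log d$. Corollary 2.1 is therefore false with $t_{\rm mix}(G)$ in place of $t_{\rm unif}(G)$.

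**Example 2.3** Let $\pi(x)\propto\exp(\sum_{i<j}\beta_{ij}x_ix_j+\sum_i\beta_ix_i)$ on $\{-1,1\}^d$. Assume that the fields $\beta_i$ are bounded and that Dobrushin's condition $\max_i\sum_j\tanh|\beta_{ij}|\le r<1$ holds, uniformly in $d$. The degrees may be unbounded.

For $u>0$, let $\delta_j(u)$ be the largest change in $\log u$ caused by flipping $x_j$. The exact update of site $i$ maps a density $u$ to $P_iu$, and

$$\delta_i(P_iu)=0,\qquad\delta_j(P_iu)\le\delta_j(u)+\tanh|\beta_{ij}|\,\delta_i(u).$$

Here $\delta_j(u)$ accounts for the change in $u$, and the other term for the change in the conditional law. To obtain that term, write $\log\mathrm E(u)=\int_0^1\mathrm E_\theta(\log u)\,\mathrm d\theta$, where $\mathrm E_\theta$ is tilted by $u^\theta$. Two laws on $\{-1,1\}$ whose log odds differ by $4|\beta_{ij}|$ are within $\tanh|\beta_{ij}|$ in total variation, and a common tilt preserves this difference of log odds.

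It follows that a sweep in any order multiplies $\sum_j\delta_j$ by at most $r$. The conditional probabilities are bounded below, so this sum is $O(d^2)$ after the first sweep from any point. Therefore $t_{\rm unif}(G)=O(\log d)$. By Corollary 2.1, every Metropolized version satisfying (1) mixes in $O(c\log^2d)$ sweeps, whether or not its own updates satisfy a Dobrushin condition.

### 2.3. *Unbounded state spaces and other extensions*

Uniformity is rarely available on an unbounded space, but hypercontractivity may be. Suppose that $\pi$ is Gaussian and the scan updates blocks of coordinates in a fixed order. The endpoints of a stationary exact run are then jointly Gaussian. If their maximal correlation is $\rho<1$, the theorem of Nelson (1973) says that $G$ is hypercontractive with index $1/(1+\rho)$. So $M$ contracts entropy by the factor $1-(1-\rho)/\{c(1+\rho)\}$, in every dimension.

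It is also enough for the exact sampler to converge from starts with bounded density. For $\sigma=u\pi$ and $\alpha>1$, let $D_\alpha(\sigma)=(\alpha-1)^{-1}\log\mathrm E_\pi(u^\alpha)$ be the Rényi divergence. For example, $D_2=\log(1+\chi^2)$.

**Theorem 2.2** *Assume (1) and $\mu\le W\pi$. For $\alpha>1$ put $c_\alpha=1+(c-1)\alpha/(\alpha-1)$. Then, with suprema over probability measures $\sigma\le W\pi$,*

$$H(\mu M^k)\le(1-1/c_\alpha)^k\log W+\sup_\sigma D_\alpha(\sigma G),$$

$$\|\mu M^k-\pi\|\le\Big\{\frac{(c-1)\log W}{2k}\Big\}^{1/2}+\sup_\sigma\|\sigma G-\pi\|.$$

*Proof* All the laws $\mu M^j$ are at most $W\pi$. Let $u$ be the density of $\mu G$. Applying (2) to $(\alpha-1)\log u$ gives

$$H(\mu M)=H(\mu M\mid\mu G)+\mathrm E_{\mu M}(\log u)\le\frac{\alpha}{\alpha-1}H(\mu M\mid\mu G)+D_\alpha(\mu G).$$

By (4), $c_\alpha H(\mu M)\le(c_\alpha-1)H(\mu)+D_\alpha(\mu G)$. Iteration proves the first bound.

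For the second, some $j<k$ has $H(\mu M^j)-H(\mu M^{j+1})\le k^{-1}\log W$. Then (4) and Pinsker's inequality bound $\|\mu M^{j+1}-\mu M^jG\|$ by the square root term. Further runs cannot increase the distance to $\pi$. □

Thus convergence of the exact sampler in $\chi^2$ distance transfers at a cost of order $c\log\log W$. Convergence in total variation transfers at a cost of order $c\log W$, and Example 2.2 shows that this dependence on $W$ is right up to a factor $\log\log W$.

The minorization in (1) was used only in Lemma 2.1. Both theorems hold for any updates that preserve $\pi$ and $s_t$ and satisfy the conclusion of that lemma.

## 3. Comparing two systematic scans

In this section $\mathcal X$ is finite and scans are deterministic. Let $Q_1,\dots,Q_n$ and $K_1,\dots,K_n$ be $\pi$-invariant kernels, with products $G$ and $M$. For real functions $h=(h_0,\dots,h_n)$ define

$$\Lambda_K(h)=\log\mathrm E\exp\sum_{t=0}^nh_t(X_t),$$

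where $X_0\sim\pi$ and $X_t\sim K_t(X_{t-1},\cdot)$. Define $\Lambda_Q$ in the same way. We consider two situations, each with its own constant $\kappa$.

(A) Each $Q_t$ is an exact update $P_t$ with $P_t(x,x)\ge b$ for all $x$, and $K_t$ satisfies (1). Put $\kappa=c\{2+\log(1/b)\}$.

(B) Each $Q_t$ and $K_t$ is $\pi$-reversible with diagonal entries at least $1/c$, and $K_t(x,y)/c\le Q_t(x,y)\le cK_t(x,y)$ for all $x\ne y$. Put $\kappa=(9c)^6$.

Situation (B) is symmetric and assumes no Gibbs structure. The individual kernels need not be irreducible.

**Theorem 3.1** *Under (A) or (B), for every $n$ and every $h$,*

$$\Lambda_K(h)\le\kappa^{-1}\Lambda_Q(\kappa h), \tag{5}$$

$$t_{\rm unif}(M)\le4\lceil\kappa\log(9L)\rceil\;t_{\rm unif}(G). \tag{6}$$

By (5), a Chernoff bound for any additive estimator under one scan holds under the other with its exponent divided by $\kappa$. Letting $h_t$ be zero on a set $S_t$ and tend to $-\infty$ elsewhere gives

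$$\Pr\nolimits_K(X_t\in S_t\text{ for all }t)\le\Pr\nolimits_Q(X_t\in S_t\text{ for all }t)^{1/\kappa}.$$

The constant in (A) is nearly the best possible for (5). Take independent uniform sampling on $1/b$ points, let $K_t=(1-1/c)I+P_t/c$, and let every $S_t$ be the same singleton. Then $b(1-1/c)^n\le b^{(n+1)/\kappa}$ for all $n$, which forces $\kappa\ge(c-1)\log(1/b)$.

### 3.1. *Reduction to a single update*

For a $\pi$-invariant kernel $K$ define

$$J_K(\nu,\nu')=\min_\gamma H(\gamma\mid\pi\otimes K)-\tfrac12H(\nu)-\tfrac12H(\nu'),$$

where $\gamma$ ranges over couplings of $\nu$ and $\nu'$. This is the time-symmetric form of the cost in Schrödinger's problem; see Léonard (2014) and Chen *et al.* (2016). Projecting $\gamma$ onto either coordinate shows that

$$J_K(\nu,\nu')\ge\tfrac12|H(\nu)-H(\nu')|. \tag{7}$$

**Lemma 3.1** *With optima taken over the laws not fixed on the left,*

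$$\Lambda_K(h)=\max\Big\{\sum_{t=0}^n\mathrm E_{\nu_t}(h_t)-\tfrac12H(\nu_0)-\tfrac12H(\nu_n)-\sum_{t=1}^nJ_{K_t}(\nu_{t-1},\nu_t)\Big\},$$

$$J_M(\nu_0,\nu_n)=\min\sum_{t=1}^nJ_{K_t}(\nu_{t-1},\nu_t).$$

*Proof* Let $\mathbb P$ be the law of $(X_0,\dots,X_n)$. Let $\Gamma$ be a path law with marginals $\nu_t$ and consecutive pair marginals $\gamma_t$. By the chain rule and convexity,

$$H(\Gamma\mid\mathbb P)\ge H(\nu_0)+\sum_{t=1}^n\{H(\gamma_t\mid\pi\otimes K_t)-H(\nu_{t-1})\},$$

with equality when $\Gamma$ is Markov. Any consistent pair marginals come from a Markov law. So the least value of $H(\Gamma\mid\mathbb P)$ for given $\nu_0,\dots,\nu_n$ is

$$\tfrac12H(\nu_0)+\tfrac12H(\nu_n)+\sum_tJ_{K_t}(\nu_{t-1},\nu_t).$$

The first formula follows because equality is attained in (2). The second follows because the least value of $H(\Gamma\mid\mathbb P)$ for a given endpoint law $\gamma$ is $H(\gamma\mid\pi\otimes M)$. □

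**Lemma 3.2** *If $\kappa\ge1$ and $J_{Q_t}\le\kappa J_{K_t}$ for every $t$, then (5) and (6) hold.*

*Proof* In the first formula of Lemma 3.1, the total subtracted for $K$ is at least $1/\kappa$ times the total subtracted for $Q$. This gives (5).

For (6), assume $t_{\rm unif}(G)$ is finite and regard that many repetitions of the scan as one run. Lemma 2.3 then gives $J_G(\nu,\nu')\ge\{H(\nu)+H(\nu')\}/4$. By Lemma 3.1,

$$J_M(\nu,\nu')\ge\theta\{H(\nu)+H(\nu')\},\qquad\theta=1/(4\kappa). \tag{8}$$

Take laws $\nu_0=\delta_x,\nu_1,\dots,\nu_{2m}=\delta_y$ for which all $J_j=J_M(\nu_{j-1},\nu_j)$ are finite, and write $H_j=H(\nu_j)$. By (7), $e_j=J_j-\frac12(H_{j-1}-H_j)$ is non-negative. By (8),

$$H_j\le\eta H_{j-1}+2e_j,\qquad\eta=\frac{1-2\theta}{1+2\theta}\le e^{-1/\kappa}.$$

Therefore $H_m\le\eta^mH_0+2\sum_{j\le m}e_j$, and

$$\sum_{j\le m}J_j=\sum_{j\le m}e_j+\tfrac12(H_0-H_m)\ge\tfrac12(1-\eta^m)H_0.$$

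The right sides of (7) and (8) are symmetric, so the same argument run backwards gives $\sum_{j>m}J_j\ge\frac12(1-\eta^m)H_{2m}$.

Put $u(x,y)=M^{2m}(x,y)/\pi(y)$. By definition,

$$J_{M^{2m}}(\delta_x,\delta_y)=\tfrac12(H_0+H_{2m})-\log u(x,y).$$

Lemma 3.1 now yields $\log u(x,y)\le\eta^mL$. For $m=\lceil\kappa\log(9L)\rceil$ we get $u\le e^{1/9}<9/8$. Hence $|u-1|\le1$ and $\sum_z\pi(z)|u(x,z)-1|\le1/4$. Finally,

$$\Big|\frac{M^{4m}(x,y)}{\pi(y)}-1\Big|=\Big|\sum_z\pi(z)\{u(x,z)-1\}\{u(z,y)-1\}\Big|\le\frac14.\qquad\square$$

### 3.2. *Comparison of two updates*

It remains to check the hypothesis of Lemma 3.2. We drop the subscript $t$.

**Lemma 3.3** *Under (A), $J_P\le c\{2+\log(1/b)\}J_K$.*

*Proof* Let $\nu=f\pi$ and $\nu'=g\pi$, with $J_K(\nu,\nu')<\infty$. Then $\nu$ and $\nu'$ have the same $s$-marginal. Couple them to share the value of $s$ and be conditionally independent given it. The chain rule and (3) give

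$$J_P(\nu,\nu')\le\tfrac12H(\nu\mid\nu P)+\tfrac12H(\nu'\mid\nu'P).$$

Next apply (2) to $\frac12\log f(x)+\frac12\log g(y)$. Using $-\log v\ge1-v$ and then $K\ge P/c$, we find

$$\begin{aligned}
J_K(\nu,\nu')&\ge-\log\langle\sqrt f,K\sqrt g\rangle\ \ge\ \tfrac12\sum_{x,y}\pi(x)K(x,y)\big\{\sqrt{f(x)}-\sqrt{g(y)}\big\}^2\\
&\ge\frac1{2c}\mathrm E_\pi\big\{\mathrm{var}(\sqrt f\mid s)+\mathrm{var}(\sqrt g\mid s)\big\}.
\end{aligned}$$

On a finite probability space whose atoms have mass at least $b$,

$$\mathrm E\{f\log(f/\mathrm Ef)\}\le\{2+\log(1/b)\}\,\mathrm{var}(\sqrt f).$$

This follows from Diaconis and Saloff-Coste (1996, Theorem A.1), whose sharp constant for smallest atom $b$ is $\log(1/b-1)/(1-2b)$. Applied conditionally on $s$, it bounds $H(\nu\mid\nu P)$ and $H(\nu'\mid\nu'P)$ as required. □

**Lemma 3.4** *Under (B), $J_Q\le(9c)^6J_K$.*

*Proof* Let $\bar K$ be the Markov kernel with off-diagonal entries $\min\{K(x,y),Q(x,y)\}$. Both pairs $(K,\bar K)$ and $(\bar K,Q)$ satisfy (B). It is therefore enough to prove $J_Q\le(9c)^3J_K$ when $Q-K$ has constant sign off the diagonal.

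*An elementary inequality.* Let $\psi(z)=(1+z)\log(1+z)-z$ for $z\ge-1$. The ratio

$$\psi(z)/z^2=\int_0^1\frac{1-v}{1+vz}\,\mathrm dv$$

is decreasing, equals $1$ at $z=-1$, and exceeds $1/3$ at $z=1$. Hence $\psi(|z|)\le\psi(z)\le3\psi(|z|)$, and $\psi(k|z|)\le k^2\psi(|z|)$ for $k\ge1$. Convexity then gives

$$\psi(z)\le3k\sum_i|a_i|\psi(z_i) \tag{9}$$

whenever $z=\sum_ia_iz_i$, with $z,z_i\ge-1$, $\sum_i|a_i|\le k$ and $k\ge1$.

Put $\varphi(u,v)=v\psi(u/v-1)=u\log(u/v)-u+v$, with $\varphi(0,0)=0$. Then $\varphi(u,v)\ge(\sqrt u-\sqrt v)^2$ always, and $\varphi(u,v)\le4(\sqrt u-\sqrt v)^2$ when $u\le v$.

*A new coupling.* Let $A=\pi\otimes K$, $A'=\pi\otimes Q$ and $\Delta=A'-A$. These matrices are symmetric, and $\Delta$ has zero row sums. All corresponding entries of $A$ and $A'$, including diagonal ones, are within a factor $c$. In particular $|\Delta|\le c\min(A,A')$. Sums below run over their common support.

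Let $\gamma_{xy}=A_{xy}r_{xy}$ be a coupling of $\nu=f\pi$ and $\nu'=g\pi$. Define

$$F=\sum A_{xy}\varphi(r_{xy},f_x)=H(\gamma\mid A)-H(\nu),$$

$$B=\sum A_{xy}\varphi(r_{xy},g_y)=H(\gamma\mid A)-H(\nu').$$

Thus $2J_K(\nu,\nu')$ is the least value of $F+B$. For $x\ne y$ put $m_{xy}=\min\{r_{xy},r_{yx},r_{xx},r_{yy}\}$, and set

$$\gamma'_{xy}=\gamma_{xy}+\Delta_{xy}m_{xy},\qquad\gamma'_{xx}=\gamma_{xx}-\sum_{y\ne x}\Delta_{xy}m_{xy}.$$

The change is symmetric with zero row sums, so $\gamma'$ has the same marginals as $\gamma$.

It is also non-negative. Off the diagonal, $\gamma'_{xy}\ge A'_{xy}m_{xy}$. On the diagonal, $\gamma'_{xx}\ge\gamma_{xx}$ if the off-diagonal entries of $\Delta$ are non-positive, and $\gamma'_{xx}\ge A'_{xx}r_{xx}$ if they are non-negative. Define $F'$ and $B'$ from $\gamma'$ and $A'$ as above.

*Its cost.* Rows with $f_x=0$ contribute nothing to $F$ or $F'$. In the other rows write

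$$z_{xy}=r_{xy}/f_x-1,\qquad\zeta_{xy}=m_{xy}/f_x-1,\qquad z'_{xy}=\gamma'_{xy}/(A'_{xy}f_x)-1.$$

Then

$$A'_{xy}z'_{xy}=A_{xy}z_{xy}+\Delta_{xy}\zeta_{xy}\quad(y\ne x),\qquad A'_{xx}z'_{xx}=A_{xx}z_{xx}-\sum_{y\ne x}\Delta_{xy}\zeta_{xy}.$$

Since $\sum_{y\ne x}|\Delta_{xy}|=|\Delta_{xx}|$, each $z'$ is a combination whose coefficients have absolute sum at most $2c$. Apply (9), multiply by $A'_{xy}f_x$, and sum:

$$F'\le6cF+12c^2\sum_{x\ne y}A_{xy}\varphi(m_{xy},f_x). \tag{10}$$

Let $e_{xy}=\varphi(r_{xy},f_x)+\varphi(r_{xy},g_y)$, so that $\sum A_{xy}e_{xy}=F+B$. We claim that

$$\varphi(m_{xy},f_x)\le12(e_{xy}+e_{yx}+e_{xx}+e_{yy}). \tag{11}$$

If $m_{xy}\ge f_x$, the left side is at most $\varphi(r_{xy},f_x)\le e_{xy}$. Otherwise it is at most $4(\sqrt{m_{xy}}-\sqrt{f_x})^2$. The number $m_{xy}$ occurs in one of the lists

$$f_x,\ r_{xy},\ g_y,\ r_{yy}\qquad\text{and}\qquad f_x,\ r_{xx},\ g_x,\ r_{yx}.$$

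In each list, the three squared differences between consecutive square roots sum to at most $e_{xy}+e_{yx}+e_{xx}+e_{yy}$. The Cauchy–Schwarz inequality proves (11).

Since $\sum_{y\ne x}A_{xy}\le\pi(x)\le cA_{xx}$, inequality (11) bounds the sum in (10) by $24c(F+B)$. Hence $F'\le6cF+288c^3(F+B)$. Transposing $\gamma$ transposes $\gamma'$, so also $B'\le6cB+288c^3(F+B)$. Altogether $F'+B'\le(9c)^3(F+B)$, and minimizing over $\gamma$ completes the proof. □

Theorem 3.1 follows from Lemmas 3.2–3.4. Note that the exact and Metropolis updates of Section 1 satisfy (B), with $c/b$ in place of $c$, whenever $P_t(x,x)\ge b$. In that case (5) and (6) also hold with the two samplers interchanged and $\kappa=(9c/b)^6$.

## 4. Costs of rejection, Metropolis and importance sampling updates

Suppose that an exact run of $n$ updates is $\varepsilon$-uniform, with $\varepsilon<1/2$. Rejection with envelope constant $c$ performs it with $cn$ trial draws on average. By Theorem 2.1, the Metropolized sampler reaches relative entropy $\delta<H(\mu)$ with at most

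$$n\Big\lceil\frac{c}{1-2\varepsilon}\log\frac{H(\mu)}{\delta}\Big\rceil$$

draws, and it can be run without knowing $c$. For fixed $\varepsilon$ and $\delta$, and $H(\mu)$ polynomial in the dimension, the ratio of the two costs is at most logarithmic in the dimension. Example 2.1 shows that rejection can indeed win by this factor.

Importance sampling gives a third update. Draw $N$ trial values, add the current state, and select one of these $N+1$ points with probability proportional to $w_t$. This kernel preserves $\pi$ and $s_t$ (Andrieu *et al.*, 2018). As in that paper, Jensen's inequality gives

$$K_t(x,\mathrm dy)\ge N\,\mathrm E\Big\{\frac1{w_t(x)+w_t(y)+\sum_{i=2}^Nw_t(Y_i)}\Big\}P_t(x,\mathrm dy)\ge\frac{N}{2c+N-1}P_t(x,\mathrm dy),$$

where the $Y_i$ are independent trial values. So (1) holds with $1+(2c-1)/N$ in place of $c$, and the preceding results apply. Up to rounding, the cost bound is the one above with $2c+N-1$ in place of $c$.

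## 5. Discussion

With bounded importance ratios, the rate found by Liu (1996) for one Metropolized update extends to a complete Gibbs sampler. What is needed from the exact sampler is uniform mixing or hypercontractivity, or, with a changed constant and an additive error, convergence in a Rényi divergence of order greater than one. Total variation alone is not enough, because fast mixing in that sense can depend on a long succession of updates all succeeding.

One could instead repeat each Metropolis step of order $c\log n$ times, making the whole run nearly exact. That changes the algorithm and requires knowledge of $c$. The results here concern one step per update, as the method is normally used.

Some limitations remain. Section 2 requires a uniform local entropy contraction, so it does not in general cover unbounded importance ratios or random walk proposals on an unbounded space. Section 3 is proved only for finite spaces, and the constant $(9c)^6$ has not been optimized.
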